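# Sparse classifiers with a reject option: the price of a large dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for lasso type classifiers with a reject option charge $s\log M$ for using $s$ out of $M$ bounded, incoherent functions. We show that this price is necessary, up to a factor $\log s$, if the design is unknown. If the design is known and the dictionary is orthonormal, the right price is $s+\sqrt s\log M$, up to powers of $\log s$. No choice of tuning parameter lets the lasso attain it. The upper bound rests on an entropy estimate for sparse combinations that are nearly $\{-1,0,1\}$-valued.

## 1. Introduction

This paper asks how the excess risk of a sparse classifier with a reject option must depend on the size of the dictionary. Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$. We call the law $P$ of $X$ the design and write $\eta(x)=\mathbb P\{Y=1|X=x\}$. A rule is a function $g:\mathcal X\to\{-1,0,1\}$, where $0$ means rejection. Its loss is $\ell(Yg(X))$, with $\ell(-1)=1$, $\ell(0)=d\in(0,1/2]$ and $\ell(1)=0$. The Bayes rule and the excess risk are
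$$f_0=I_{\{\eta>1-d\}}-I_{\{\eta<d\}},\qquad \Delta(g)=\mathbb E[\ell(Yg(X))]-\mathbb E[\ell(Yf_0(X))].$$

Given $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, Wegkamp [12] estimates $f_0$ by a combination $\mathsf f_\lambda=\sum_{j=1}^M\lambda_jf_j$ of bounded functions, chosen to minimize
$$\frac1n\sum_{i=1}^n\phi(Y_i\mathsf f_\lambda(X_i))+2r_n|\lambda|_1,\qquad \phi(z)=\max\Big\{0,\,1-z,\,1-\frac{1-d}{d}z\Big\}.\tag{1}$$
Suppose that, for some $A\ge1$, $\alpha\ge0$ and all $t>0$,
$$\mathbb P\{|\eta(X)-d|\le t\}\le At^\alpha,\qquad \mathbb P\{|\eta(X)-1+d|\le t\}\le At^\alpha.\tag{2}$$
Under a mutual coherence condition, Theorem 5 of [12] bounds the excess risk by three times the excess $\phi$-risk $\Delta_\phi$ of an $s$-sparse oracle, plus a remainder proportional to
$$A^{\frac1{2+\alpha}}\Big(\frac{s\log(M\vee n)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.\tag{3}$$
The constant depends on a bound for the sup-norm of the candidates, which [12] enforces through $|\lambda|_1$. The case $d=1/2$ goes back to [11]. The refinement in [13] nearly removes the remainder if $f_0$ is itself sparse, but applies only when $n$ is at least of order $s^2\log M$.

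The term $s\log M$ looks unavoidable. It counts supports, and it is the right complexity for rules that are *signs* of sparse combinations [1]. Here, however, $\mathsf f_\lambda$ has to approximate the three-valued function $f_0$ itself. We shall see that few supports allow this.

The paper proceeds as follows. Section 2 proves an oracle inequality for designs dominated by a known measure. For orthonormal dictionaries it replaces $s\log M$ in (3) by $s+\sqrt s\log M$, up to logarithmic factors.

The closest earlier work concerns the Walsh functions. Sanyal [10] proved that the frequencies of a Boolean function with $s$ non-zero Walsh coefficients span a space of dimension $O(\sqrt s\log s)$. For that dictionary, this already leads to a count in which $\log M$ is multiplied only by $\sqrt s\log s$. See [4, 7, 14] for related results. The argument of [10] needs exactly Boolean functions and a dictionary that is a group under multiplication. We need neither. We borrow the classical use of Riesz products to control large Fourier coefficients, familiar from Chang's lemma [5], and replace linear dependence of frequencies by an encoding based on Bessel's inequality.

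Section 3 gives three examples. The new complexity cannot be lowered, it cannot be attained without knowledge of the design, and it is not attained by (1). A benefit of knowing the design, by a factor $\log M$, was found in [6] for rules given by a single coordinate. Section 4 contains the proofs.

## 2. An oracle inequality for the excess risk

### 2.1. Preliminaries

Fix a probability measure $\mu$ on $\mathcal X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $\|\cdot\|_\infty$ for the norm of $L_\infty(\mu)$. The number of non-zero entries of $\lambda$ is $|\lambda|_0$. For $2\le s\le M$ and $C_\infty\ge1$, the oracle ranges over
$$\Lambda_s=\{\lambda\in\mathbb R^M:\ |\lambda|_0\le s,\ \|\mathsf f_\lambda\|_\infty\le C_\infty\}.$$
Let $[z]=\operatorname{sgn}(z)I_{\{|z|>1/2\}}$, which is a point of $\{-1,0,1\}$ nearest to $z$, and set
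$$\omega(\lambda)=\|\mathsf f_\lambda-[\mathsf f_\lambda]\|\le\|\mathsf f_\lambda-f_0\|.$$
The three decisions have conditional costs $\eta$, $d$ and $1-\eta$. Comparing them shows that every rule satisfies
$$\Delta(g)\ge\mathbb E\big[\xi(X)I_{\{g(X)\ne f_0(X)\}}\big],\qquad \xi=\min\{|\eta-d|,|\eta-1+d|\}.\tag{4}$$

### 2.2. Assumptions

**Condition 1.** *The dictionary satisfies $\|f_j\|=1$ and $\|f_j\|_\infty\le C_F$ for all $j$, and*
$$12s\max_{i\ne j}|\langle f_i,f_j\rangle|\le1.$$

This is the coherence condition of [12], imposed on all pairs.

**Condition 2.** *The measure $\mu$ is known and $P\le C_P\mu$.*

For a known design we may take $\mu=P$. Another instance is an unknown design with a bounded density on the unit cube.

Let $\Gamma$ be the largest eigenvalue of the Gram matrix $(\langle f_i,f_j\rangle)_{i,j}$. It equals $1$ for an orthonormal dictionary and is at most $k$ for a union of $k$ orthonormal systems. Our measure of complexity is
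$$H=\sqrt s\,(\log s)^3\log M+s(\log s)^5+s\log s\log\Gamma.$$

### 2.3. Oracle inequality

The main step is an entropy bound.

**Theorem 1.** *Assume Condition 1. There is a constant $C=C(C_F,C_\infty)$ such that, for every $\omega\ge0$, the set $\{\lambda\in\Lambda_s:\omega(\lambda)\le\omega\}$ can be partitioned into at most $e^{CH}$ cells of Euclidean diameter at most $C\omega$. In particular, at most $e^{CH}$ of the $s$-sparse combinations take values in $\{-1,0,1\}$.*

For each $\omega=2^k/\sqrt n$ with $0\le k\le\lceil\log_2(C_\infty\sqrt n)\rceil$, pick one vector $\lambda$ from each cell of such a partition. Let $\mathcal G$ be the set of resulting rules $[\mathsf f_\lambda]$. Let $\widehat g$ minimize $\sum_i\ell(Y_ig(X_i))$ over $\mathcal G$.

**Theorem 2.** *Assume (2) and Conditions 1 and 2. Let $n\ge3$ and $0<\delta<1$. With probability at least $1-\delta$,*
$$\Delta(\widehat g)\le\inf_{\lambda\in\Lambda_s}\big\{3\Delta([\mathsf f_\lambda])+C\omega^2(\lambda)\big\}+CA^{\frac1{2+\alpha}}\Big(\frac{H+\log(\delta^{-1}\log n)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}},\tag{5}$$
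*where $C$ depends only on $C_F$, $C_\infty$ and $C_P$.*

By [2] we have $\Delta([\mathsf f_\lambda])\le\Delta_\phi(\lambda)$, so the first term is at most its counterpart in [12]. The additional term $\omega^2(\lambda)$ is at most the squared approximation error $\|\mathsf f_\lambda-f_0\|^2$. Both vanish if $f_0$ is $s$-sparse.

The gain over (3) appears when $\log M$ exceeds a power of $\log s$. For an orthonormal dictionary with $\log M\asymp\sqrt s$, the complexity drops from $s^{3/2}$ to $s(\log s)^5$. The estimator uses $s$, but not $A$ or $\alpha$. It is an exhaustive search, and we make no claim about efficient computation.

## 3. Examples: lower bounds

In all three examples the dictionary is $\{-1,1\}$-valued, and $f_0=\mathsf f_\lambda$ almost surely for some $\lambda$ with $|\lambda|_0\le s$ and $|\lambda|_1\le\sqrt s$. The dictionary is also orthogonal under the measure $\eta(1-\eta)P$ used in [11, 12, 13], so its coherence is zero. Below, $c>0$ and $s_0$ depend at most on $d$.

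### 3.1. Known design

Put $t_d=\min\{d,1-2d\}/2$ for $d<1/2$, and $t_{1/2}=1/4$.

**Theorem 3.** *Let $M=2^m\ge s\ge s_0$ and $0<t\le t_d$. Take the $M$ Walsh functions $x\mapsto(-1)^{u\cdot x}$ on $\{0,1\}^m$, and let $\mu$ be uniform. If*
$$nt^2\le c\,(s+\sqrt s\log M),$$
*then for every estimator $\widetilde g$ there is a distribution as above, with $P\le\mu/c$ and $\xi\ge t$, under which $\Delta(\widetilde g)\ge ct$ with probability at least $1/2$.*

For $n\ge s+\sqrt s\log M$, take $t$ to be a small multiple of $\{(s+\sqrt s\log M)/n\}^{1/2}$. Theorems 2 and 3 then show that this is the minimax rate for $\alpha=0$, up to powers of $\log s$ and $\log\log n$, in the worst case over bounded orthonormal dictionaries.

For general $\alpha$, condition (2) holds in this example with $A=t^{-\alpha}$, and the remainder in (5) is again of order $t$ up to such factors. The choice $t=t_d$ shows that order $s+\sqrt s\log M$ observations are needed even for a fixed accuracy and a fixed margin. We do not claim that the exponent in (5) is optimal for fixed $A$ and $\alpha>0$.

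### 3.2. Unknown design

**Theorem 4.** *Let $s\ge s_0$ be a square, $M\ge s^2$, and $f_j(x)=x_j$ on $\{-1,1\}^M$. If*
$$n\le c\,\frac{s\log M}{\log s},$$
*then for every estimator $\widetilde g$ there is a distribution as above, with $\eta\in\{d/2,1-d/2\}$, under which $\Delta(\widetilde g)\ge d/8$ with probability at least $1/2$.*

These distributions meet all hypotheses of Theorem 2 with $\mu=P$ and $C_F=C_\infty=C_P=\Gamma=1$, except that $\mu$ is not known. Hence coherence alone does not allow the complexity in (3) to be reduced by more than a factor $\log s$.

### 3.3. The lasso

**Theorem 5.** *Let $s\ge s_0$ be a power of two, $M\ge2s\vee n^6$ and $8\le n\le c\,s\log M$. There are $M$ Walsh functions and a distribution as above, with uniform design and $\eta\in\{d/2,1-d/2\}$, such that the following holds with probability at least $1-2n^{-2}-ne^{-n/8}$. For all $r_n>0$, all minimizers $\widehat\lambda$ of (1) and all thresholds $\tau\ge d$,*
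$$\Delta\big(\operatorname{sgn}(\mathsf f_{\widehat\lambda})I_{\{|\mathsf f_{\widehat\lambda}|>\tau\}}\big)\ge d/32.$$
*The same is true if (1) is minimized over any ball $\{|\lambda|_1\le C_\Lambda\}$.*

The statement covers data-driven tuning. If $\log M\asymp\sqrt s$ and $s(\log s)^5\ll n\ll s^{3/2}$, then $\widehat g$ is consistent in this example, while the excess risk stays bounded away from zero along the whole lasso path.

## 4. Proofs

### 4.1. Proof of Theorem 1

Put $y_j=f_j/C_F$ and $y_U=\prod_{i\in U}y_i$. Let $\Psi$ be the set of products of at most five of the $y_j$, with repetitions allowed and including the empty product $1$. Then $|\Psi|\le(M+1)^5$. Bessel's inequality $\sum_j\langle\psi,f_j\rangle^2\le\Gamma\|\psi\|^2$ and $C_F\ge1$ give
$$\#\{j:|\langle\psi,y_j\rangle|\ge a\}\le\Gamma/a^2\qquad\text{whenever }\|\psi\|_\infty\le1,\ a>0.\tag{6}$$

Fix $B\ge1$, $0<\varepsilon\le1$ and $0<\theta\le\sqrt\varepsilon$, and set
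$$L=\lceil\log_2(3B/\varepsilon)\rceil,\qquad\kappa=L\sqrt\varepsilon/\theta\ge1.$$
Call $I\subseteq\{1,\dots,M\}$ *admissible* if there is a function $h=\sum_{\psi\in\Psi}b_\psi\psi$ with
$$\sum_\psi|b_\psi|\le B,\qquad0\le h\le1,\qquad\int h\,d\mu\le\varepsilon,\tag{7}$$
such that $|\langle h,y_i\rangle|\ge\theta$ for all $i\in I$. Subsets of admissible sets are admissible. Our first goal is to count these sets. We begin with a low degree substitute for the Riesz product $\prod_i(1+zx_i)$.

**Lemma 6.** *Let $|I|=K$ and $|z|\le1$, and let $m\ge2L\vee4eKz^2$ be an integer. There are numbers $a_U\in[0,1]$, with $a_U=0$ for $|U|>2m$ and $a_U\ge1-2^{-L}$ for $|U|\le L$, such that*
$$W(x)=\sum_{U\subseteq I}a_Uz^{|U|}\prod_{i\in U}x_i\ge0\qquad\text{on }[-1,1]^I.$$

*Proof.* Write $z=2t/(1+t^2)$ with $|t|\le|z|$. Let $W$ be the multilinear polynomial that agrees on $\{-1,1\}^I$ with
$$(1+t^2)^{-K}\Big(\sum_{T\subseteq I,\ |T|\le m}t^{|T|}\prod_{i\in T}x_i\Big)^2.$$
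It is non-negative at the vertices, and therefore on the whole cube.

A pair $(T,T')$ with symmetric difference $U$ is determined by $V=T\cap T'\subseteq I\setminus U$ and $U_1=T\setminus V\subseteq U$. It has weight $t^{|U|+2|V|}$. Hence $W$ has the stated form with
$$a_U=\mathbb P\big\{|V|+\max(|U_1|,|U\setminus U_1|)\le m\big\}.$$
Here $U_1$ is a uniform subset of $U$, and $V$ contains each element of $I\setminus U$ independently with probability $t^2/(1+t^2)$. Clearly $a_U=0$ for $|U|>2m$. For $|U|\le L$, Chernoff's bound gives
$$1-a_U\le\mathbb P\{|V|>m/2\}\le(2eKt^2/m)^{m/2}\le2^{-L}.\qquad\square$$

The next lemma shows that many short products of the elements of a large admissible set correlate with one member of $\Psi$.

**Lemma 7.** *Let $I$ be admissible with $|I|=K\ge16\kappa$, and put $m_K=2L+\lceil175\kappa^2/K\rceil$. There exist $\psi\in\Psi$ and $1\le k\le2m_K$ such that*
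$$\sum_{U\subseteq I,\ |U|=k}|\langle\psi,y_U\rangle|>\Big(\frac K{8\kappa}\Big)^k.\tag{8}$$

*Proof.* Suppose not. Let $h$ be as in the definition of admissibility, and put $z_0=4\kappa/K\le1/4$. For $0\le k\le2m_K$ we then have
$$z_0^k\sum_{|U|=k}|\langle1,y_U\rangle|\le2^{-k},\qquad z_0^k\sum_{|U|=k}|\langle h,y_U\rangle|\le B2^{-k}.\tag{9}$$
Changing the signs of some $y_i$ does not affect (9), so we may assume $\langle h,y_i\rangle\ge\theta$ for $i\in I$.

Since $4eKz_0^2=64e\kappa^2/K\le m_K$, Lemma 6 applies to every $|z|\le z_0$. Let $W_z$ be its polynomial evaluated at $(y_i)_{i\in I}$. The first inequality in (9) gives
$$0\le\int hW_z\,d\mu\le\int W_z\,d\mu\le2.$$
By the second, the polynomial $R(z)=\sum_{U\subseteq I,|U|\le L}z^{|U|}\langle h,y_U\rangle$ satisfies
$$\Big|\int hW_z\,d\mu-R(z)\Big|\le2^{-L}\sum_{k\le L}B2^{-k}+\sum_{k>L}B2^{-k}\le3B2^{-L}\le\varepsilon.$$
Consequently $Q(x)=\{R(z_0x)+\varepsilon\}/2-1$ maps $[-1,1]$ into $[-1,1]$. It has degree at most $L$, and $1+Q(0)\le\varepsilon$.

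The Bernstein–Szegő inequality [3, Section 5.1] states that $T'^2+L^2T^2\le L^2$ for every real trigonometric polynomial $T$ of degree at most $L$ with $|T|\le1$. Applied to $T(x)=Q(\sin x)$ at $x=0$, it yields
$$Q'(0)^2\le L^2\{1-Q(0)^2\}\le2L^2\varepsilon.$$
But $Q'(0)=(z_0/2)\sum_{i\in I}\langle h,y_i\rangle\ge2\kappa\theta=2L\sqrt\varepsilon$, a contradiction. $\square$

**Lemma 8.** *For $K\le2s$, the number $N_K$ of admissible sets of size $K$ satisfies*
$$N_K\le\exp\big(C\{\kappa\log s\log M+\kappa^2(\log s)^2+sL\log s+s\log\Gamma\}\big),$$
*where $C$ is an absolute constant.*

*Proof.* Let $I$ be admissible of size $K\ge16\kappa$, take $\psi$ and $k$ from Lemma 7, and put $D=K/(8\kappa)\ge2$. Call a $k$-subset $U$ of $I$ heavy if $|\langle\psi,y_U\rangle|\ge K^{-k}$. The other subsets contribute at most $1$ to (8), and no term exceeds $1$. So there are at least $D^k-1\ge(D/2)^k$ heavy sets. If their union has $w$ elements, then $(ew/k)^k\ge\binom wk\ge(D/2)^k$, and hence $w/k\ge K/(44\kappa)$.

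Put $r=\lceil K/(44\kappa)\rceil$. Fewer than $r$ heavy sets cannot cover the union. We can therefore choose heavy sets $U_1,\dots,U_r$ and indices
$$i_a\in U_a\setminus(U_1\cup\dots\cup U_{a-1}),\qquad1\le a\le r.$$
The set $I'=I\setminus\{i_1,\dots,i_r\}$ is admissible, and
$$U_a\setminus\{i_a\}\subseteq I'\cup\{i_1,\dots,i_{a-1}\}.$$

To encode $I$, we first give $I'$, then $\psi$ and $k$, and then $i_1,\dots,i_r$ in turn. The pair $(\psi,k)$ has at most $(M+1)^6$ values. At step $a$ there are at most $K^{k-1}$ choices for $U_a\setminus\{i_a\}$ among the indices already known. Given this set, (6) applied to $\psi\,y_{U_a\setminus\{i_a\}}$ leaves at most $\Gamma K^{2k}$ choices for $i_a$. Thus
$$N_K\le N_{K-r}\,(M+1)^6\,(\Gamma K^{6m_K})^r.$$

Iterate until the size is below $16\kappa$, where the number of sets is at most $M^{16\kappa}$. Each iteration multiplies the size by at most $1-1/(44\kappa)$, so there are at most $1+44\kappa\log(2s)$ iterations. Summing over them, $\sum r\le2s$ and $\sum r/K\le1+\log(2s)$. Therefore
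$$\sum r\,m_K\le2s(2L+1)+175\kappa^2\{1+\log(2s)\},$$
and the claim follows. $\square$

We now prove Theorem 1. Constants depend only on $C_F$ and $C_\infty$. By Condition 1, the Gram matrix $G_J$ of any set $J$ of at most $2s$ indices satisfies
$$\|G_J-\mathrm{Id}\|_{\rm op}\le1/6.\tag{10}$$
In particular $\Lambda_s$ has diameter at most $3C_\infty$.

Let $\mathcal U\subseteq\{\lambda\in\Lambda_s:\omega(\lambda)\le\omega\}$ have diameter at most $\sigma\le3C_\infty$. For $\lambda,\lambda'\in\mathcal U$ put $u=\lambda-\lambda'$ and $v=\mathsf f_u$. Then $|v|\le2C_\infty$, and $v$ is within $L_2$-distance $2\omega$ of $[\mathsf f_\lambda]-[\mathsf f_{\lambda'}]$, which takes values in $\{0,\pm1,\pm2\}$. The polynomial
$$\Phi(x)=x^3(5-x^2)/4$$
fixes these five points and is Lipschitz on $[-2C_\infty,2C_\infty]$. Hence, for some constant $C_1$,
$$\|\Phi(v)-v\|\le C_1\omega.\tag{11}$$
Put $\sigma_0=1/(2C_F\sqrt{2s})$.

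*Small cells.* Suppose $\sigma\le\sigma_0$. Then $\|v\|_\infty\le C_F|u|_1\le1/2$, so $|\Phi(v)|\le5|v|/16$. Now (10) and (11) give $|u|_2\le2C_1\omega$. Thus $\mathcal U$ has diameter at most $2C_1\omega$.

*Large cells.* Suppose $\sigma>\sigma_0\vee30C_1\omega$. We split $\mathcal U$ into at most $\exp(CH/\log s)$ parts of diameter at most $\sigma/2$.

Fix $\lambda'$ and let $\lambda$ vary. Define $c_j=\langle\Phi(v),f_j\rangle$ if $u_j\ne0$, and $c_j=0$ otherwise. Obtain $\bar c$ by rounding each $c_j$ toward zero to a multiple of $\gamma=\sigma/(24\sqrt{2s})$. By (10) and (11),
$$|\bar c-u|_2\le\frac\sigma{24}+\frac\sigma6+\sqrt{7/6}\,C_1\omega\le\frac\sigma4.$$
Vectors $\lambda$ with the same $\bar c$ are therefore within distance $\sigma/2$, and it suffices to count the possible $\bar c$. Since $|\bar c|_2\le5\sigma/4$, at most $(C\sqrt s)^{2s}$ of them have a given support.

To count the supports, choose $C_2\ge1$ with $|\Phi(x)|\le C_2x^2$ for $|x|\le2C_\infty$, and set
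$$h_\pm=\frac{C_2v^2\pm\Phi(v)}{C_3},\qquad C_3=21C_2C_\infty^2.$$
Then $0\le h_\pm\le2v^2/(21C_\infty^2)\le1$. Also, $h_\pm$ are polynomials of degree five in $v=\sum_jC_Fu_jy_j$, and $|u|_1\le3C_\infty\sqrt{2s}$. Using $\|v\|^2\le7\sigma^2/6$, we see that they satisfy (7) with
$$B=Cs^{5/2},\qquad\varepsilon=\sigma^2/(9C_\infty^2).$$
Since $\Phi(v)=C_3(h_+-h_-)/2$, an index with $\bar c_j\ne0$ has
$$\max_\pm|\langle h_\pm,y_j\rangle|\ge\theta,\qquad\text{where }\theta=\gamma/(C_FC_3)\le\sqrt\varepsilon.$$
So the support of $\bar c$ is the union of two admissible sets of size at most $2s$. As $\sigma>\sigma_0$, we have $L\le C\log s$ and $\kappa\le C\sqrt s\log s$. By Lemma 8, the logarithm of the number of possible $\bar c$ is at most
$$C\{\sqrt s(\log s)^2\log M+s(\log s)^4+s\log\Gamma\}=CH/\log s.$$

Start from $\sigma=3C_\infty$ and split all cells repeatedly, halving $\sigma$ each time, until $\sigma\le\sigma_0\vee30C_1\omega$. This takes at most $C\log s$ rounds and leaves at most $e^{CH}$ cells. Each has diameter at most $30C_1\omega$, either directly or by the argument for small cells. $\square$

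### 4.2. Proof of Theorem 2

Put $x=\log(2|\mathcal G|/\delta)/n$ and $\zeta=A^{1/(2+\alpha)}x^{(1+\alpha)/(2+\alpha)}$. Theorem 1 gives $\log|\mathcal G|\le C(H+\log\log n)$, so $\zeta$ is bounded by the remainder in (5). We may assume $x\le1$, and then $x\le\zeta$.

By (2) and (4), for every $t>0$ the second moment of $\ell(Yg(X))-\ell(Yf_0(X))$ is at most
$$V(g)=P\{g\ne f_0\}\le\Delta(g)/t+2At^\alpha.$$
Let $\widehat\Delta$ be the empirical version of $\Delta$, and take $t=(x/A)^{1/(2+\alpha)}$. By Bernstein's inequality and the union bound, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$|\widehat\Delta(g)-\Delta(g)|\le\sqrt{2V(g)x}+x\le\frac{\Delta(g)}2+\frac xt+2\sqrt{At^\alpha x}+x\le\frac{\Delta(g)}2+4\zeta.$$
On this event, $\Delta(\widehat g)\le3\min_{g\in\mathcal G}\Delta(g)+16\zeta$.

Given $\lambda\in\Lambda_s$, take the smallest grid value $\omega\ge\omega(\lambda)$, so that $\omega^2\le4\omega^2(\lambda)+1/n$. Let $\lambda'$ be the vector picked from the cell of $\lambda$. By (10) and Theorem 1,
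$$\|[\mathsf f_\lambda]-[\mathsf f_{\lambda'}]\|\le2\omega+\|\mathsf f_{\lambda-\lambda'}\|\le C\omega.$$
By Condition 2, the two rules differ with probability at most $C\omega^2$. Hence $\Delta([\mathsf f_{\lambda'}])\le\Delta([\mathsf f_\lambda])+C\omega^2(\lambda)+C/n$. The last term is absorbed in $C\zeta$. $\square$

### 4.3. Proof of Theorem 3

Let $q=2^k$ be maximal with $q^2+1\le s$. Then $q\ge\sqrt s/3$ and $2k\le m$. We use two families of $\{-1,1\}$-valued functions, each function being a combination of at most $q^2$ Walsh functions.

The first family consists of all sign-valued functions of the first $2k$ coordinates. The second is a form of the well-known address function, see [10]. Write $x=(a,w)\in\{0,1\}^k\times\{0,1\}^{m-k}$. For any map $\gamma:\{0,1\}^k\to\{0,1\}^{m-k}$, take
$$\varphi(a,w)=(-1)^{\gamma(a)\cdot w}=\sum_{a'}I_{\{a=a'\}}(-1)^{\gamma(a')\cdot w}.$$
Each of the $q$ summands uses $q$ Walsh functions. If two maps differ at $a$, the corresponding functions differ at $(a,w)$ for half of the $w$.

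The Gilbert–Varshamov bound provides, over an alphabet of size $Q\ge2$, at least $Q^{l/6}$ words of length $l$ at mutual Hamming distance at least $l/4$. Apply it with $(Q,l)=(2,q^2)$ and with $(Q,l)=(2^{m-k},q)$. One of the two families then contains $N$ functions that pairwise differ on $\mu$-measure at least $1/8$, where $\log N\ge c_1(s+\sqrt s\log M)$ and $c_1>0$ is absolute.

For each such $\varphi$, put
$$\eta=1-d+t\varphi,\qquad dP=\frac{d\mu}{Z\eta(1-\eta)},$$
where $Z$ normalizes $P$. Then $\eta\in[d/2,1-d/2]$ and $\xi\ge t$. The Bayes rule is $(1+\varphi)/2$ if $d<1/2$ and $\varphi$ if $d=1/2$, so it is $s$-sparse. The measure $\eta(1-\eta)P$ is proportional to $\mu$, and $dP/d\mu$ is bounded above and away from zero in terms of $d$.

The quantities $\eta$, $1-\eta$ and $Z$ are bounded away from zero and change by $O(t)$ when $\varphi$ changes, with constants depending on $d$. All likelihood ratios for one observation are thus $1+O(t)$, and all Kullback–Leibler divergences are at most $C_dt^2$. By Fano's inequality, every guess of $\varphi$ fails with average probability at least
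$$1-\frac{C_dnt^2+\log2}{\log N}\ge\frac12,$$
provided $c$ is small and $s_0$ is large. A rule with $\mu\{\widetilde g\ne f_0\}<1/16$ identifies $\varphi$. So, for some $\varphi$, we have $\mu\{\widetilde g\ne f_0\}\ge1/16$ with probability at least $1/2$. Now apply (4). $\square$

### 4.4. Proof of Theorem 4

Let $s=q^2$ and let $\nu$ be uniform on $\{-1,1\}^M$. For a set $S$ of $s$ indices, put
$$F_S(x)=\frac1q\sum_{j\in S}x_j,\qquad E_S=\{|F_S|=1\},\qquad p=\nu(E_S).$$
Since $q$ and $s$ have the same parity, Stirling's formula gives $p\ge c_0/\sqrt s$ for an absolute $c_0\in(0,1)$.

Let the design $P_S$ be $\nu$ conditioned on $E_S$. Put $\eta=1-d/2$ where $F_S=1$, and $\eta=d/2$ elsewhere. Then $f_0=F_S$ almost surely. Under $P_S$, the coordinates in $S$ are exchangeable and the square of their sum equals $s$, so they are orthogonal. The remaining coordinates are independent signs. As $\eta(1-\eta)$ is constant, the dictionary is orthogonal as required.

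We first show that the functions $w_S=F_SI_{E_S}/p$ have small inner products. Let $|S\cap S'|=k\le s/2$, and let $b$ be the probability mass function of a sum of $l=s-k$ independent signs. For integers $x,x'$ with the parity of $l$, Fourier inversion and $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$ give
$$b(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos t)^l\cos(xt)\,dt,\qquad|b(x)-b(x')|\le\frac{|x-x'|}l.$$
Condition, under $\nu$, on the coordinates in $S\cap S'$, and call their sum $z$. Then $w_S$ and $w_{S'}$ are independent with common mean $\{b(q-z)-b(q+z)\}/p$. This mean is at most $4|z|/(c_0\sqrt s)$ in absolute value. Since $z$ has second moment $k$,
$$\int w_Sw_{S'}\,d\nu\le\frac{16k}{c_0^2s}\le\frac18\qquad\text{if }k\le c_1s,\quad c_1=\frac{c_0^2}{128}.\tag{12}$$

Take $s$ disjoint blocks of $Q=\lfloor M/s\rfloor\ge\sqrt M/2$ indices, and consider sets with one index in each block. A fraction at most $2^sQ^{-c_1s}$ of them meet a given one in more than $c_1s$ indices. Greedy selection therefore gives a family $\mathcal S$ with pairwise intersections at most $c_1s$ and, for $s\ge s_0$,
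$$|\mathcal S|\ge2^{-s}Q^{c_1s}\ge M^{c_1s/4}.$$

Call a rule $g$ good for $S$ if its excess risk under the corresponding distribution is below $d/8$. By (4), this implies $P_S\{g\ne F_S\}<1/4$, and hence $\int gw_S\,d\nu>1/2$. Suppose $g$ is good for $J$ members of $\mathcal S$. Summing over them and using the Cauchy–Schwarz inequality and (12),
$$\frac{J^2}4\le\int\Big(\sum w_S\Big)^2d\nu\le\frac Jp+\frac{J^2}8.$$
Thus $J\le8/p$.

For every $S$, the law of $(X,Y)$ has density at most $2/p$ with respect to the uniform law on $\{-1,1\}^{M+1}$. Changing measure, the probability that $\widetilde g$ is good for the true $S$, averaged over $S\in\mathcal S$, is at most
$$\Big(\frac2p\Big)^n\frac{8}{p|\mathcal S|}.$$
This is at most $1/2$ if $n\le cs\log M/\log s$, with $c$ small and $s_0$ large. $\square$

### 4.5. Proof of Theorem 5

Let $s=2^k$, and let $P=\mu$ be uniform on $\{0,1\}^k\times\{0,1\}^{M-s}$, with points $(a,w)$. The first $s$ elements of the dictionary are the Walsh functions of $a$. The others are the signs $(-1)^{w_j}$. We choose a $\{-1,1\}$-valued function $f_0$ of $a$, which is automatically $s$-sparse. We put $\eta=1-d/2$ where $f_0=1$, and $\eta=d/2$ elsewhere.

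*Choice of $f_0$.* We use Maurey's sampling argument [9]. Let $B=c_2\sqrt s$ and $J=\lceil8B^2/d^2\rceil$. A combination $f=\sum_{j\le s}\lambda_jf_j$ with $|\lambda|_1\le B$ is the mean of a random element of $\{0,\pm Bf_1,\dots,\pm Bf_s\}$. Averaging $J$ independent copies shows that some average $\bar f$ of $J$ such elements has $\|f-\bar f\|^2\le B^2/J\le d^2/8$. In particular $\mu\{|f-\bar f|\ge d\}\le1/8$.

There are at most $\binom{2s+J}J$ such averages, which is less than $e^{s/8}$ if $c_2=c_2(d)$ is small and $s\ge s_0$. For a fixed $\bar f$ and a uniformly random $f_0$, Hoeffding's inequality bounds the probability of $\mu\{f_0\bar f>0\}>3/4$ by $e^{-s/8}$. So we can fix $f_0$ such that this happens for no $\bar f$. Then $\mu\{f_0f\le d\}\ge1/8$ for all $f$ as above.

Any combination of the remaining dictionary elements is symmetric and independent of $a$. Therefore
$$\mu\{f_0\mathsf f_\lambda\le d\}\ge1/16\qquad\text{for all }\lambda\in\mathbb R^M\text{ with }|\lambda|_1\le B.$$
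By (4), each such $\lambda$ has excess risk at least $d/32$ at every threshold $\tau\ge d$. It remains to show that $|\widehat\lambda|_1\le B$.

*An interpolating vector.* The following is an elementary case of known facts on random polytopes [8]. The variables $Z_{ij}=Y_if_j(X_i)$, $i\le n$, $j>s$, are independent signs. Define $\gamma>0$ by $\gamma^2=1\wedge\log M/(8n)$, so that $\gamma^2\ge1/n$. Call $j>s$ good if $\sum_iZ_{ij}\ge\gamma n$.

Let $l$ be the least integer with the parity of $n$ and $l\ge\gamma n$. Then $l\le n$ and $l^2/n\le2\gamma^2n+1$. The usual entropy bound for binomial coefficients gives
$$\mathbb P\{j\text{ is good}\}\ge\frac{e^{-l^2/n}}{n+1}\ge\frac{M^{-1/4}}{e(n+1)}.$$
Since $M\ge2s\vee n^6$ and $n\ge8$, the expected number of good indices is at least $2n^2$. By Chebyshev's inequality, there are at least $n^2$ of them with probability at least $1-2n^{-2}$.

Given the set of good indices, the corresponding columns are independent. By exchangeability, each of their entries has mean at least $\gamma$. Hoeffding's inequality then shows that, outside an event of probability $ne^{-n^2\gamma^2/8}\le ne^{-n/8}$, the average of $Z_{ij}$ over good $j$ is at least $\gamma/2$ for every $i$.

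Let $\lambda^\circ$ spread total weight $2/\gamma$ evenly over the good indices. Then $Y_i\mathsf f_{\lambda^\circ}(X_i)\ge1$ for all $i$, so $\lambda^\circ$ has zero empirical $\phi$-risk. Since $\phi\ge0$, every minimizer of (1), for every $r_n>0$, satisfies
$$|\widehat\lambda|_1\le|\lambda^\circ|_1=2/\gamma\le B,$$
provided $c\le c_2^2/32$ and $s_0\ge4/c_2^2$. Under a constraint $|\lambda|_1\le C_\Lambda$, either $\lambda^\circ$ is feasible or $C_\Lambda<|\lambda^\circ|_1$, and the same bound holds. $\square$
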